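# Near-Minimax Borrowing of Information with Calibrated Hierarchical Dirichlet Process Mixtures in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical Dirichlet process (HDP) is used because groups that share latent features should be easier to learn together than apart. We quantify this gain. Consider $m$ groups with $N$ observations in total, drawn from mixtures of unit-covariance Gaussians with arbitrary mixing distributions on a ball of fixed radius in $\mathbb R^d$. We measure their heterogeneity by an effective number of groups. When this number is at most $L$, with $L\ge2$, and $N$ is at most polynomial in $d$, we determine the minimax size-weighted squared Hellinger risk up to logarithmic factors, for every vector of sample sizes. For groups of common size $n$ it is
$$\min\Big\{1,\ \sqrt{d/n},\ \sqrt{1/n}+\sqrt{Ld/(mn)}\Big\}.$$
The HDP posterior with parent concentration $e^{-\kappa d}$, $\kappa>0$, attains this rate up to logarithmic factors without knowledge of $L$. Such a calibration is necessary. With a uniform base measure and fixed hyperparameters, the posteriors of the HDP and of the boosted HDP can be inconsistent as $d\to\infty$, even when all groups are standard normal and the minimax risk vanishes. Their cumulative predictions nevertheless remain near-minimax. Finally, if the training rate vanishes, a new group whose mixing distribution is bounded by a constant multiple of the pooled one has vanishing average predictive loss as soon as $\log N\ll n\le N$, in any dimension.

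**Keywords:** Bayesian asymptotics, borrowing of information, hierarchical Dirichlet process, high-dimensional mixtures, minimax rates, partial exchangeability, posterior inconsistency.

## 1. Introduction

The hierarchical Dirichlet process (Teh et al., 2006) draws the features of every group from one random dictionary. Its appeal is greatest when a feature is a high-dimensional object, such as a topic or an image template. No single group can then estimate its features. The hope is that the groups learn the dictionary jointly, so that each has only to learn its own weights.

The frequentist theory of the HDP does not yet describe this effect. Catalano et al. (2022) obtain posterior contraction rates for HDP mixtures and for their *boosted* version, whose parent is a Pitman–Yor process. They fix the dimension and the number of groups. Their rates are at best those of separate analyses, and they deteriorate when the sample sizes are unbalanced. Nguyen (2016) shows that a group attached to a large hierarchy can enjoy an improved upper bound. That result is in fixed dimension, for groups generated by a Dirichlet process with a finitely supported base measure. Neither work determines how much can be gained from shared features, or whether the HDP gains that much.

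We answer both questions for a known Gaussian kernel with features in a bounded subset of $\mathbb R^d$. The mixing distributions are arbitrary. They need not be discrete, separated, close to one another, or drawn from a random-effects model. Their heterogeneity enters through one number $L\in[1,m]$, which equals one plus their average $\chi^2$-divergence from the best common parent. The findings are as follows.

(i) For $L\ge2$ and $N=\sum_in_i$ at most polynomial in $d$, the minimax value of $\sum_in_id_H^2(\hat p_i,p_{0,i})$ is, up to logarithmic factors,
$$\min\Big\{\sum_i\min(n_i,\sqrt{dn_i}),\ \sum_i\sqrt{n_i}+\sqrt{dLN}\Big\}.$$
The first expression is the best that separate analyses can achieve (Theorem 2).

(ii) The HDP posterior attains this rate adaptively, up to logarithmic factors, if the parent concentration is $e^{-\kappa d}$ (Theorem 3).

(iii) With a uniform base measure, the exponent must be of order $d$, up to logarithmic factors, even for consistency. In particular, the HDP and the boosted HDP with fixed hyperparameters can be inconsistent (Theorem 4).

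(iv) Cumulative prediction needs no calibration. Every subset of the groups is predicted at its own rate, up to a factor $\log N$, whatever the other groups contain (Theorem 5). Once the training data are informative, a new group whose features are represented in them needs only $n\gg\log N$ observations, where it would need $n\gg d$ on its own (Theorem 6).

Theorems 3 and 5 hold for a class of kernels that also contains topic models with bounded likelihood ratios. All results allow Pitman–Yor processes at the group level. Unlike Catalano et al. (2022), we do not estimate kernel covariances, and our rates are sharp only in high dimension.

Several earlier ideas are used. For one sample, upper bounds of order $\sqrt{d/n}$ go back to Li and Barron (1999) and Rakhlin et al. (2005), and the underlying sampling argument is Maurey's (Pisier, 1981). Doss et al. (2023) use moment tensors to find the rates for one high-dimensional Gaussian mixture with a bounded number of components; see also Jia et al. (2023). Tian et al. (2022) study several separated finite mixtures with nearby parameters, and Baxter (1997) analyzes hierarchical Bayes learning of many tasks through cumulative logarithmic loss. Our calibration is a complexity prior in the spirit of Gao et al. (2020), and a vanishing Dirichlet concentration is used for one finite mixture by Ohn and Lin (2023). That good prediction need not entail posterior consistency is known from constructed examples (Barron, 1999; Barron et al., 1999). Chandra et al. (2023) describe a different high-dimensional pathology, which concerns partitions.

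Section 2 fixes notation and Section 3 states the results. Section 4 bounds the marginal likelihood of hierarchical mixtures. Section 5 derives the contraction rate and states the tools specific to the Gaussian kernel. Section 6 lists open questions, and Section 7 contains the remaining proofs.

## 2. Background and preliminaries

**Divergences.** For densities $p,q$ we write
$$d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \mathrm{KL}(p;q)=\int p\log\frac pq,\qquad \chi^2(p;q)=\int\frac{(p-q)^2}q,$$
and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. Recall that $d_H^2\le\mathrm{KL}\le\chi^2$ and $d_H^2\le2\,\mathrm{TV}$. We write $F(f)=\int f\,dF$ and $\log_-x=\max(-\log x,0)$.

**Mixtures.** Let $\gamma$ be a positive probability density on the sample space and let $\|\cdot\|_q$ be the norm of $L^q(\gamma)$. A feature $z$ in a Borel set $\Theta\subset\mathbb R^d$ has density $p_z=\ell_z\gamma$, where $\ell_z(x)>0$ is jointly measurable. For a finite signed measure $\mu$ on $\Theta$ put $\ell_\mu=\int\ell_z\,\mu(dz)$. The mixture with mixing distribution $F$ is $p_F=\ell_F\gamma$. Let $F^*$ be a base probability on $\Theta$.

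**Assumption A.** There are a norm $|\cdot|$ on $\mathbb R^d$ and a constant $B\ge1$ such that, for all $z,z'\in\Theta$ and $0<\delta\le1$,
$$|z|\le B,\quad \|\ell_z\|_4\le B,\quad \|1/\ell_z\|_2\le B,\quad \|\ell_z-\ell_{z'}\|_4\le B|z-z'|,$$
$$F^*\{y:|y-z|\le\delta\}\ge(\delta/B)^d.$$

Jensen's inequality gives $\|1/\ell_G\|_2\le B$ for every probability $G$. Hence, by Cauchy–Schwarz,
$$\chi^2(p_F;p_G)\le B\,\|\ell_F-\ell_G\|_4^2\le4B^3. \tag{1}$$

**Two kernels.** In the *Gaussian model*, $\gamma$ is the standard normal density on $\mathbb R^d$, $\Theta$ is the Euclidean ball of fixed radius $R$, $\ell_z(x)=e^{\langle z,x\rangle-|z|^2/2}$, and $F^*$ is uniform on $\Theta$. Since $\int\ell_z^q\gamma=e^{q(q-1)|z|^2/2}$ and $\nabla_z\ell_z(x)=(x-z)\ell_z(x)$, Assumption A holds with $B$ depending only on $R$.

For a topic model, let $\gamma$ be a background distribution on $d$ words, $\Theta=\{z\in[1/B,B]^d:\sum_xz_x\gamma(x)=1\}$ and $\ell_z(x)=z_x$. Assumption A holds for the supremum norm and uniform $F^*$. In both cases the bound on $F^*$ follows by shrinking the convex set $\Theta$ towards $z$.

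**Pitman–Yor process.** The law $\mathrm{PY}(\alpha,\theta,F)$ is that of $\sum_hW_h\delta_{\zeta_h}$, where $W_h=V_h\prod_{j<h}(1-V_j)$ and the variables $V_h\sim\mathrm{Beta}(1-\alpha,\theta+h\alpha)$ and $\zeta_h\sim F$ are all independent. The Dirichlet process is the case $\alpha=0$.

## 3. Borrowing of information in hierarchical mixtures

### 3.1 Hierarchical mixtures

Group $i\in\{1,\dots,m\}$ has $n_i\ge1$ observations, and $N=\sum_in_i\ge3$. The model is
$$\tilde F\sim\mathrm{PY}(\alpha^*,\theta^*,F^*),\qquad F_i\mid\tilde F\overset{\rm iid}\sim\mathrm{PY}(\alpha,\theta,\tilde F),\qquad X_{ij}\mid \boldsymbol F\overset{\rm ind}\sim p_{F_i}. \tag{2}$$
It is the boosted HDP when $\alpha=0$, and the HDP when also $\alpha^*=0$.

The parameters $\alpha\in[0,1)$ and $\theta>0$ are fixed. The parent parameters may depend on $d$, within fixed bounds $0\le\alpha^*\le\bar\alpha<1$ and $0<\theta^*\le\bar\theta$, where $\bar\theta\ge1$. We call
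$$\lambda=\log_-(\theta^*+\alpha^*)$$
the *price of a new feature*. We write $\Pi$ for the prior, $\Pi(\cdot\mid\boldsymbol X)$ for the posterior, and $M$ for marginal and predictive densities under (2).

The data are in fact independent with $X_{ij}\sim p_{0,i}=p_{F_{0,i}}$, where the $F_{0,i}$ are arbitrary probabilities on $\Theta$. Their joint law, density and expectation are $P_0$, $p_0$ and $\mathbb E_0$. The loss is
$$\rho^2(\boldsymbol p,\boldsymbol p_0)=\sum_{i=1}^mn_i\,d_H^2(p_i,p_{0,i}),$$
so that $\rho^2/N$ is a size-weighted average.

Positive constants $c,C$ may change from line to line. They depend only on $B$ or $R$, on $\alpha,\theta,\bar\alpha,\bar\theta$, and on the constants $a,\kappa$ below. They never depend on $d$, $m$, the sample sizes or the truth.

### 3.2 The effective number of groups

**Definition 1.** *The effective number of groups of $\boldsymbol F=(F_i)_{i=1}^m$ is*
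$$L(\boldsymbol F)=\min_Q\sum_{i=1}^m\frac{n_i}N\int\Big(\frac{dF_i}{dQ}\Big)^2dQ=\frac1N\Big\{\int\Big(\sum_{i=1}^mn_if_i^2\Big)^{1/2}d\nu\Big\}^2. \tag{3}$$
*Here $Q$ ranges over probabilities dominating all the $F_i$, and $f_i=dF_i/d\nu$ for any dominating measure $\nu$.*

The two expressions agree by Cauchy–Schwarz, with the minimum at $dQ\propto(\sum_in_if_i^2)^{1/2}d\nu$. The quantity $\log L$ is the information of order two, in the sense of Sibson (1969), between the group label and the latent feature.

One has $1\le L\le m$, and $L\le J$ if there are only $J$ distinct mixing distributions. A small $L$ does not require the groups to coincide. If each $F_i$ is a common $Q$ conditioned on a set of probability $1/2$, then $L\le2$. Such $F_i$ may be nonatomic, linearly independent, and at total variation distance $1/2$ from each other.

Define
$$r_{\rm sep}=\sum_{i=1}^m\min(n_i,\sqrt{dn_i}),\qquad r(L)=\min\Big\{r_{\rm sep},\ \sum_{i=1}^m\sqrt{n_i}+\sqrt{dLN}\Big\}.$$
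We write $r=r(L(\boldsymbol F_0))$. For a nonempty set $S$ of groups, $N_S$, $L_S$ and $r_S$ are the same quantities computed from $S$ alone. Since $x\mapsto\min(x,\sqrt{dx})$ is subadditive,
$$\max\Big\{\sum_i\sqrt{n_i},\ \min(N,\sqrt{dN})\Big\}\le r\le N. \tag{4}$$

### 3.3 Main results

The first theorem says how much information can be borrowed.

**Theorem 2.** *Consider the Gaussian model and fix $a>0$. There is $d_0=d_0(a,R)$ such that, for $d\ge d_0$, all sample sizes with $N\le d^a$, and all $L\ge2$,*
$$\frac{c\,r(L)}{\log N}\le\inf_{\hat{\boldsymbol p}}\ \sup_{L(\boldsymbol F_0)\le L}\mathbb E_0\,\rho^2(\hat{\boldsymbol p},\boldsymbol p_0)\le C\,r(L)\log N .$$
*If each $\hat p_i$ may use only the data of group $i$, the maximal risk is at least $c\,r_{\rm sep}/\log N$, even over the class $L(\boldsymbol F_0)=1$. For equal sample sizes both lower bounds hold without the logarithm.*

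The term $\sqrt{dLN}$ is the cost of the common dictionary. The term $\sum_i\sqrt{n_i}$ is the cost of the weights, and it is free of the dimension. For example, take $m=d$ groups of size $n\le d$, with $L=2$. Separate analyses have average risk bounded away from zero, whereas the joint risk is $n^{-1/2}$ up to a logarithm.

The second theorem shows that the HDP achieves this gain.

**Theorem 3.** *Let Assumption A hold, and take $\alpha^*=0$ and $\theta^*=e^{-\kappa d}$ for a fixed $\kappa>0$. For all $d$, $m$, $n_1,\dots,n_m$ and $\boldsymbol F_0$,*
$$\mathbb E_0\,\Pi\big(\rho^2(\boldsymbol p,\boldsymbol p_0)>C\,r\log^2N\ \big|\ \boldsymbol X\big)\le5N^{-r}.$$

The prior does not depend on $L$, $m$ or the sample sizes. Its dependence on $d$ cannot be removed.

**Theorem 4.** *Consider the Gaussian model with $m=d$ groups of common size $n=n_d$, and let $d\to\infty$. There is $c>0$ such that*
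$$\mathbb E_0\,\Pi\big(\rho^2(\boldsymbol p,\boldsymbol p_0)\le cN\mid\boldsymbol X\big)\to0$$
*in each of the following cases.*

*(i) $n^2(\lambda+\log d)\log d=o(d)$, and $F_{0,i}=\delta_0$ for all $i$.*

*(ii) $nd=o(\lambda)$, and $F_{0,i}=\delta_{Re_1}$ for $i\le d/2$ while $F_{0,i}=\delta_{-Re_1}$ for $i>d/2$, where $e_1$ is a unit vector.*

Both truths have $L\le2$. For $n=\lceil\log^5d\rceil$, the posterior of Theorem 3 is consistent on this class. Theorem 4 then rules out both $\lambda=o(d/\log^{11}d)$ and $\lambda\gg d\log^5d$.

With fixed hyperparameters, $\lambda$ is constant, and case (i) applies to $n=\lceil d^\eta\rceil$ for every $0<\eta<1/2$. The HDP and the boosted HDP are then inconsistent although the minimax risk decays polynomially. The reason is that an isotropic random feature used by $o(\sqrt d)$ observations cannot be distinguished from noise. The likelihood does not remove such features, so the prior has to.

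### 3.4 Prediction for small groups

The loss $\rho^2$ says little about groups that are a negligible part of the data. We treat these through held-out logarithmic loss. Let $p_{0,S}$ be the true joint density of the observations in $S$.

**Theorem 5.** *Let Assumption A hold and let $\lambda\le\kappa d$. For every nonempty $S\subset\{1,\dots,m\}$ and every value $\boldsymbol x_{S^c}$ of the other observations at which the predictive density is defined,*
$$\mathrm{KL}\big(p_{0,S};M(\cdot\mid\boldsymbol x_{S^c})\big)\le C\,r_S\log N .$$

This covers every fixed choice of hyperparameters. The data outside $S$ need not come from the model, and they affect the bound only through $\log N$.

The bound also yields estimators. Reveal the observations in $S$ in any fixed order, and let $\hat p_i$ be the average of the $n_i$ one-step predictive densities used for group $i$. The chain rule and convexity give
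$$\sum_{i\in S}n_i\,\mathbb E_0\,\mathrm{KL}(p_{0,i};\hat p_i)\le C\,r_S\log N. \tag{5}$$

The last theorem shows that a small group can also gain from the others. Let $\bar F=\sum_i(n_i/N)F_{0,i}$ and $\epsilon^2=r\log N/N$.

**Theorem 6.** *Consider the Gaussian model with $\lambda\le\kappa d$, and suppose that $\epsilon$ is below a sufficiently small constant. Add to (2) a new group with $n\le N$ observations and true mixing distribution $F\le\Lambda\bar F$. Its predictive density satisfies*
$$\frac1n\,\mathbb E_0\,\mathrm{KL}\big(p_F^n;M(\cdot\mid\boldsymbol X)\big)\le C\sqrt{\frac{\log N}n}+C\Big(\frac{\log(2\Lambda)\,\log\log(1/\epsilon)}{\log(1/\epsilon)}\Big)^4 .$$

For instance, take one training group of size $\lceil d^{1+\eta}\rceil$, with $\eta>0$ and $\Lambda$ fixed. The bound tends to zero whenever $\log d\ll n\le N$.

## 4. Marginal likelihood of hierarchical mixtures

The upper bounds rest on two facts. The true mixtures can be approximated from a small common dictionary, and the hierarchy can imitate any such approximation. Assumption A is in force throughout this section.

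**Lemma 7.** *(a) For every probability $F$ on $\Theta$ and $k\ge1$ there is $G=k^{-1}\sum_{h\le k}\delta_{z_h}$ with $\|\ell_F-\ell_G\|_4^2\le7B^2/k$. The $z_h$ can be taken in any set of full $F$-measure.*

*(b) For all positive integers $K,k_1,\dots,k_m$ there are $K$ points of $\Theta$ and probabilities $G_i$, each supported on at most $k_i$ of these points, such that*
$$\sum_in_i\|\ell_{F_i}-\ell_{G_i}\|_4^2\le C\Big(\frac{L(\boldsymbol F)N}K+\sum_i\frac{n_i}{k_i}\Big).$$

We use the Chinese restaurant franchise representation of (2) (Teh and Jordan, 2010; Camerlenghi et al., 2019). Independently across groups, observations are partitioned into *tables*. A given partition of $n$ observations into blocks of sizes $b_1,\dots,b_t$ has probability
$$\frac{\prod_{j=1}^{t-1}(\theta+j\alpha)\ \prod_{s=1}^t\prod_{j=1}^{b_s-1}(j-\alpha)}{\prod_{j=1}^{n-1}(\theta+j)}. \tag{6}$$
The tables then choose *dishes*, in any fixed order, and the first table opens a dish. Suppose that $T\ge1$ tables have chosen $J$ dishes. The next table joins a dish held by $t$ tables with probability $(t-\alpha^*)/(\theta^*+T)$, and opens a new one with probability $(\theta^*+J\alpha^*)/(\theta^*+T)$. Dishes have independent values with law $F^*$. The latent feature $Z_{ij}$ of an observation is the value of its dish.

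The *state* of a set of groups consists of their tables, dishes and dish values.

**Lemma 8.** *Fix a set $S$ of groups, the state $\varsigma$ of the groups outside $S$, and integers $1\le k_i\le n_i$.*

*(a) For $i\in S$ let $w_i$ be a probability vector on $\{1,\dots,K\}$ with at most $k_i$ nonzero entries. For $y\in\Theta^K$ put $G_i^y=\sum_hw_{ih}\delta_{y_h}$. Then*
$$M(\boldsymbol x_S\mid\varsigma)\ge e^{-K\lambda}N^{-C\sum_{i\in S}k_i}\int\prod_{i\in S}\prod_jp_{G_i^y}(x_{ij})\ (F^*)^K(dy).$$

*(b) If $S=\{i\}$ and $G$ is supported on at most $k_i$ dish values of $\varsigma$, then $M(\boldsymbol x_S\mid\varsigma)\ge N^{-Ck_i}\prod_jp_G(x_{ij})$.*

Because (a) holds for every state, it survives conditioning on arbitrary data outside $S$.

**Proposition 9.** *If $\lambda\le\kappa d$, there is a constant $C_0\ge1$ such that, for all $S$ and $\boldsymbol x_{S^c}$ as in Theorem 5,*
$$\log\int\frac{p_{0,S}^2}{M(\cdot\mid\boldsymbol x_{S^c})}\le C_0\,r_S\log N .$$

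Theorem 5 follows by Jensen's inequality. The upper bound in Theorem 2 follows from (5), with $S$ the set of all groups.

## 5. Derivation of the rates

Let $\xi$ be any latent variable of the model, and let $P_\xi$ be the law of the data given $\xi$. For events $A,\mathcal S$ concerning $\xi$, a test $\phi$ and $u>0$, Bayes' formula and Fubini's theorem give the standard bound (see Ghosal and van der Vaart, 2017, Chapter 8)
$$\mathbb E_0\Pi(A\mid\boldsymbol X)\le P_0(M<e^{-u}p_0)+P_0\phi+e^u\Big\{\Pi(A\setminus\mathcal S)+\sup_{\xi\in A\cap\mathcal S}P_\xi(1-\phi)\Big\}. \tag{7}$$
Put $\Delta=C_0r\log N$. Proposition 9 and Markov's inequality yield
$$P_0(M<e^{-2\Delta}p_0)\le e^{-\Delta}. \tag{8}$$

The calibration is needed only for the sieve. It makes the prior cost of a feature comparable to its metric entropy.

**Proposition 10.** *Under the assumptions of Theorem 3, let $N\ge d$. There are an event $\mathcal S$ with $\Pi(\mathcal S^c)\le2e^{-3\Delta}$ and a deterministic set $\mathcal G$ of vectors of mixing distributions, with $\log|\mathcal G|\le C\Delta\log N$, such that on $\mathcal S$ some $\boldsymbol G\in\mathcal G$ satisfies*
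$$\sum_in_i\,\chi^2(p_{F_i};p_{G_i})\le C\Delta .$$

**Proof of Theorem 3.** If $N<d$, then $r=N$ by (4), and the claim is trivial because $\rho^2\le2N$.

Let $N\ge d$ and $T=C_1\Delta\log N$, with $C_1$ large. For each $\boldsymbol G\in\mathcal G$ with loss greater than $T$, let $\phi_{\boldsymbol G}$ be the indicator that the likelihood of $\boldsymbol G$ exceeds $p_0$. Both error probabilities of this test are at most the Hellinger affinity, which is at most $e^{-T/2}$. Let $\phi$ be the maximum of these tests. Then $P_0\phi\le|\mathcal G|e^{-T/2}\le e^{-\Delta}$.

On $\mathcal S$, suppose that $\boldsymbol F$ has loss greater than $4T$. By the triangle inequality for $\rho$, its approximation $\boldsymbol G$ has loss greater than $T$. By Cauchy–Schwarz,
$$P_{\boldsymbol F}(1-\phi)\le\Big\{P_{\boldsymbol G}(1-\phi_{\boldsymbol G})\prod_i\big(1+\chi^2(p_{F_i};p_{G_i})\big)^{n_i}\Big\}^{1/2}\le e^{-T/4+C\Delta}\le e^{-3\Delta}.$$
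Now (7) with $u=2\Delta$, together with (8), bounds the expected posterior mass of $\{\rho^2>4T\}$ by $5e^{-\Delta}\le5N^{-r}$. ∎

The rest of this section concerns the Gaussian model. For a finite signed measure $\mu$ on $\Theta$ and $t>0$, define the moment norm
$$\|\mu\|_{(t)}^2=\iint e^{t\langle z,z'\rangle}\mu(dz)\mu(dz')=\sum_{j\ge0}\frac{t^j}{j!}\Big|\int z^{\otimes j}\mu(dz)\Big|^2, \tag{9}$$
where tensors carry the Euclidean norm. It increases with $t$.

**Lemma 11.** *For probabilities $F,G$ on $\Theta$,*
$$\|F-G\|_{(1/3)}\le2e^{R^2/4}d_H(p_F,p_G),\qquad\|\ell_F-\ell_G\|_4\le\|F-G\|_{(3)}.$$

Both terms of the minimax rate come from one construction, in which every atom carries $q$ unknown bits.

**Lemma 12.** *Let $d\ge d_0(a,R)$, $1\le t\le2d^a$ and $q\in\{1,\lfloor d/2\rfloor\}$. There is a finite family $(F_\sigma)$ of probabilities on $\Theta$ with the following property. If $\sigma$ is uniform, every possibly randomized estimator based on at most $t$ observations from $p_{F_\sigma}$ satisfies*
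$$\mathbb E\,d_H^2(\hat p,p_{F_\sigma})\ge c\min(1,\sqrt{q/t}).$$
*For $q=1$ there is a probability $Q$ with $F_\sigma\le2Q$ for all $\sigma$.*

Theorem 4 rests on the invisibility of rarely used features.

**Lemma 13.** *Let $M_t(x_1,\dots,x_t)=\int\prod_{j\le t}p_z(x_j)\,F^*(dz)$, and let $\gamma^t$ be the $t$-fold product of $\gamma$. Then $\mathrm{KL}(\gamma^t;M_t)\le R^4t^2/d$.*

Theorem 6 requires that a dictionary which fits the pooled data can also represent any subpopulation. The dictionary need not contain points near the true features. The argument, which combines separation with polynomial approximation, is modeled on proofs of the dense model theorem (Reingold et al., 2008; Gowers, 2010).

**Lemma 14.** *There is $\delta_0=\delta_0(R)>0$ with the following property. Let $F,\bar F,H$ be probabilities on $\Theta$, with $H$ finitely supported, $F\le\Lambda\bar F$, and $\|\bar F-H\|_{(1/3)}\le\delta$ for some $0<\delta\le\delta_0$. Then some probability $G$ on the support of $H$ satisfies*
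$$\|F-G\|_{(3)}\le C\Big(\frac{\log(2\Lambda)\,\log\log(1/\delta)}{\log(1/\delta)}\Big)^2 .$$

## 6. Future developments

Our constants depend on the radius of the feature space, and the kernel is known. It would be useful to allow a growing radius and unknown covariances. We have not determined the exact logarithmic factors, nor the minimax rate as $L$ decreases to one. Theorem 4 concerns an isotropic base measure and small groups, so the contraction rate under fixed hyperparameters remains open for larger groups. Finally, the second term in Theorem 6 decays only logarithmically in the training accuracy, and we do not know whether this is a true limitation of the HDP.

## 7. Proofs

### 7.1 Proof of Lemma 7

For fixed $\xi_h\in L^4(\gamma)$ and independent random signs $\varepsilon_h$,
$$\mathbb E\Big\|\sum_h\varepsilon_h\xi_h\Big\|_4^2\le\Big\{3\int\Big(\sum_h\xi_h^2\Big)^2\gamma\Big\}^{1/2}\le\sqrt3\sum_h\|\xi_h\|_4^2 .$$
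Symmetrization costs a factor $4$. Hence iid random elements $\xi_h$ of $L^4(\gamma)$ satisfy
$$\mathbb E\Big\|\frac1k\sum_{h\le k}\xi_h-\mathbb E\xi_1\Big\|_4^2\le\frac7k\,\mathbb E\|\xi_1\|_4^2. \tag{10}$$
Taking $\xi_h=\ell_{z_h}$ with $z_h\sim F$ proves (a).

For (b), let $Q$ attain the minimum in (3) and put $u_i=dF_i/dQ$. Draw $z_1,\dots,z_K$ independently from $Q$ and set $\mu_i=K^{-1}\sum_hu_i(z_h)\delta_{z_h}$. By (10), some realization satisfies
$$\sum_in_i\|\ell_{\mu_i}-\ell_{F_i}\|_4^2\le\frac{7B^2}K\sum_in_iQ(u_i^2)=\frac{7B^2L(\boldsymbol F)N}K.$$
Write $\mu_i=s_iH_i$, where $s_i\ge0$ and $H_i$ is a probability on $\{z_1,\dots,z_K\}$. Then
$$|s_i-1|=\Big|\int(\ell_{\mu_i}-\ell_{F_i})\gamma\Big|\le\|\ell_{\mu_i}-\ell_{F_i}\|_4,$$
so $\|\ell_{H_i}-\ell_{F_i}\|_4\le(1+B)\|\ell_{\mu_i}-\ell_{F_i}\|_4$. Applying (a) to each $H_i$ with $k=k_i$ completes the proof. ∎

### 7.2 Proof of Lemma 8

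Let $\pi$ be a partition of $n$ observations into blocks of sizes $b_1,\dots,b_t$, where $t\le k\le n\le N$. Put $\beta(\pi)=\prod_sb_s!/n!$. We have
$$\prod_{j=1}^{b-1}(j-\alpha)\ge\frac{(1-\alpha)\,b!}{b^2},\qquad\prod_{j=1}^{n-1}(\theta+j)\le n!\,(en)^\theta .$$
So the prior probability (6) of $\pi$ is at least $N^{-Ck}\beta(\pi)$.

Now draw $n$ iid labels from a vector with at most $k$ nonzero entries. A label sequence that induces $\pi$ has probability at most $\beta(\pi)$, because its $1/\beta(\pi)$ distinct rearrangements are equally likely. At most $k^t\le N^k$ sequences of positive probability induce $\pi$.

(a) The integral in the statement is the density of the data in the following reference experiment. Observations in group $i$ draw labels from $w_i$, and the labels receive independent values from $F^*$. Define tables by equality of labels within a group, and dishes by equality of labels across tables. A configuration of tables and dishes with partitions $(\pi_i)$ has reference probability at most $\prod_iN^{k_i}\beta(\pi_i)$.

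Consider under the prior, given $\varsigma$, the same configuration, with all its dishes different from those of $\varsigma$. It has at most $\sum_ik_i$ tables and at most $K$ dishes. Each table makes its prescribed choice with probability at least $(1-\bar\alpha)/(\bar\theta+N)$, multiplied by $e^{-\lambda}$ if it opens a dish. The prior probability of the configuration is therefore at least $e^{-K\lambda}N^{-C\sum_ik_i}$ times its reference probability. Given the configuration, the data have the same law in both experiments. Summing over configurations proves (a).

(b) Let the labels be dishes of $\varsigma$ carrying the atoms of $G$, drawn with the weights of $G$. For a label sequence inducing $\pi$, consider the event that the tables are $\pi$ and that each table joins the dish given by its label. Its prior probability is at least $N^{-Ck_i}\beta(\pi)$, hence at least $N^{-Ck_i}$ times the probability of the sequence. These events are disjoint, and summing over sequences proves (b). ∎

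### 7.3 Proof of Proposition 9

Denote the left side by $I$. All sums are over $i\in S$. The predictive density is a mixture of products of densities $p_{F_i}$. Convexity of $x\mapsto1/x$ and (1) give
$$I\le4B^3N_S. \tag{11}$$
If $N_S<d$, then $r_S=N_S$ and we are done. Assume $N_S\ge d$, so that $r_S\ge d$ by (4).

Let $G_i=\sum_hw_{ih}\delta_{z_h}$ be supported on at most $k_i\le n_i$ of the points $z_1,\dots,z_K$. Average the bound of Lemma 8(a) over the posterior law of $\varsigma$ given $\boldsymbol x_{S^c}$. Restrict the integral to $\max_h|y_h-z_h|\le1/N$, a set of measure at least $(BN)^{-dK}$. On this set $\|\ell_{G_i^y}-\ell_{G_i}\|_4\le B/N$. Convexity of $x\mapsto1/x$, the product rule for $1+\chi^2$, and (1) give
$$I\le C\Big\{\sum_in_i\|\ell_{F_{0,i}}-\ell_{G_i}\|_4^2+\Big(Kd+\sum_ik_i\Big)\log N\Big\}. \tag{12}$$

We apply (12) twice. First use Lemma 7(b) for the groups in $S$, with $K=\lceil\sqrt{L_SN_S/d}\rceil$ and $k_i=\lceil\sqrt{n_i}\rceil$. This gives
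$$I\le C\Big(\sum_i\sqrt{n_i}+\sqrt{dL_SN_S}+d\Big)\log N .$$
Next give each group with $n_i\ge d$ its own $\lceil\sqrt{n_i/d}\rceil$ atoms from Lemma 7(a), and give all other groups one common arbitrary atom. This gives
$$I\le C\Big(\sum_i\min(n_i,\sqrt{dn_i})+d\Big)\log N .$$
The smaller of the two bounds is at most $Cr_S\log N$. ∎

### 7.4 Proof of Proposition 10

By (4), $\Delta\ge\max(d,\log N)$. Let $K=\lceil10\Delta/(\kappa d)\rceil$. Let $\mathcal S$ be the event that every $F_i$ gives mass at least $1-1/N$ to the first $K$ atoms of $\tilde F$.

Put $\omega=\sum_{h>K}W_h$, the remaining weight of the parent. The variable $-\log\omega$ is Gamma with shape $K$ and rate $\theta^*$. Therefore
$$\Pi(\omega>e^{-5\Delta})\le\frac{(5\Delta\theta^*)^K}{K!}\le\Big(\frac{e\kappa d}2e^{-\kappa d}\Big)^K\le e^{-\kappa dK/2}\le e^{-5\Delta}.$$
Given $\tilde F$, the expected mass of $F_i$ outside those atoms is at most $\omega$. Markov's inequality and a union bound give
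$$\Pi(\mathcal S^c)\le e^{-5\Delta}+mNe^{-5\Delta}\le2e^{-3\Delta}.$$

By a volume argument, $\Theta$ contains a $1/N$-net with at most $(3BN)^d$ points. On $\mathcal S$, condition each $F_i$ on the first $K$ atoms and move these atoms to the net. This changes $\ell_{F_i}$ by at most $3B/N$ in $L^4(\gamma)$. Then apply Lemma 7(a) with $k_i=\lceil\sqrt{n_i}\rceil$. By (1) and (4), the resulting vector satisfies
$$\sum_in_i\chi^2(p_{F_i};p_{G_i})\le C\sum_i\sqrt{n_i}\le C\Delta .$$
There are at most $(3BN)^{dK}K^{\sum_ik_i}$ possible results. Since $dK\le C\Delta$, $\log K\le C\log N$ and $\sum_ik_i\le2r$, the logarithm of this number is at most $C\Delta\log N$. ∎

### 7.5 Proof of Lemma 11

Let $Uf(x)=\mathbb Ef(x/\sqrt3+\sqrt{2/3}\,Y)$, with $Y$ standard normal. Gaussian hypercontractivity (Nelson, 1973) states that $\|Uf\|_q\le\|f\|_p$ whenever $1<p\le q$ and $q-1\le3(p-1)$, in every dimension.

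We have $U\ell_z=\ell_{z/\sqrt3}$ and $\int\ell_z\ell_{z'}\gamma=e^{\langle z,z'\rangle}$ for all $z,z'\in\mathbb R^d$. Put $\mu=F-G$. Applying the inequality with $(p,q)=(2,4)$ to $\int\ell_{\sqrt3z}\,\mu(dz)$ proves the second claim. With $(p,q)=(4/3,2)$ and Hölder's inequality,
$$\|\mu\|_{(1/3)}=\|U\ell_\mu\|_2\le\|\ell_\mu\|_{4/3}\le\big\|\sqrt{\ell_F}-\sqrt{\ell_G}\big\|_2\,\big\|\sqrt{\ell_F}+\sqrt{\ell_G}\big\|_4 .$$
The first factor is $d_H(p_F,p_G)$ and the second is at most $2e^{R^2/4}$. ∎

### 7.6 Proof of Lemma 12

Let $k=\lceil C_2\sqrt{t/q}\rceil$, with $C_2$ large, and let $s=\lceil3a\rceil+1$. Choose unit vectors $v_1,\dots,v_k\in\mathbb R^{\lfloor d/2\rfloor}$ with $|\langle v_h,v_{h'}\rangle|\le d^{-1/3}$ for $h\ne h'$. For $d\ge d_0$, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Also $kd^{-s/3}\le1/2$ for $d\ge d_0$. So the Gram matrix of the tensors $v_h^{\otimes s}$ has all its eigenvalues at least $1/2$.

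For $\sigma=(\sigma_1,\dots,\sigma_k)\in(\{-1,1\}^q)^k$ put
$$z_h(\sigma)=\frac R{\sqrt2}\Big(v_h,\frac{\sigma_h}{\sqrt q},0\Big)\in\Theta,\qquad F_\sigma=\frac1k\sum_h\delta_{z_h(\sigma)},$$
where zeros fill any remaining coordinates. For $q=1$ we have $F_\sigma\le2Q$, with $Q$ uniform on the $2k$ possible atoms.

In (9), keep only the term $j=s+1$. Within it, keep only the entries whose first $s$ indices lie in the first block of coordinates and whose last index lies in the second. Lemma 11 then gives
$$d_H^2(p_{F_\sigma},p_{F_{\sigma'}})\ge\frac c{qk^2}\Big|\sum_hv_h^{\otimes s}\otimes(\sigma_h-\sigma'_h)\Big|^2\ge\frac{2c}{qk^2}\,\mathrm{Ham}(\sigma,\sigma'),$$
where $\mathrm{Ham}$ is the Hamming distance.

If $\mathrm{Ham}(\sigma,\sigma')=1$, then (1) and the Lipschitz condition give $\mathrm{KL}(p_{F_\sigma};p_{F_{\sigma'}})\le2B^3R^2/(qk^2)$. For large $C_2$, Pinsker's inequality shows that the corresponding laws of $t$ observations are within total variation $1/2$. Each of the $kq$ signs is then misestimated with probability at least $1/4$ under the uniform prior. This is Assouad's argument (Tsybakov, 2009, Section 2.7).

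Given $\hat p$, let $\hat\sigma$ minimize $d_H(\hat p,p_{F_{\hat\sigma}})$. Then $d_H(\hat p,p_{F_\sigma})\ge d_H(p_{F_{\hat\sigma}},p_{F_\sigma})/2$. The risk is thus at least $c\,kq/(qk^2)=c/k$, which proves the claim. ∎

### 7.7 Proof of the lower bounds in Theorem 2

*Cost of the weights.* Split the groups into classes $\{i:t/2\le n_i<t\}$, where $t=2,4,8,\dots$. At most $C\log N$ classes are nonempty, and only one if the sizes are equal. Let $S$ be a class that maximizes $\sum_{i\in S}\sqrt{n_i}$.

Take the family of Lemma 12 for this $t$ and $q=1$. Give the groups in $S$ independent uniform members of the family, and give all other groups the distribution $Q$. All densities with respect to $Q$ are at most $2$, so $L(\boldsymbol F_0)\le2$. For $i\in S$, the data of the other groups are independent of $F_{0,i}$ and of the data of group $i$, so they act only as randomization. The Bayes risk is therefore at least
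$$c\sum_{i\in S}\frac{n_i}{\sqrt t}\ge\frac c{\log N}\sum_i\sqrt{n_i}. \tag{13}$$

*Cost of the dictionary.* Partition the groups into blocks of total sizes $N_b$. For each block, draw independently a uniform member of the family with $t=N_b$ and $q=\lfloor d/2\rfloor$, and assign it to all groups in the block. By (3) and Lemma 12,
$$\sqrt{L(\boldsymbol F_0)N}\le\sum_b\sqrt{N_b},\qquad\text{Bayes risk}\ \ge c\sum_b\min(N_b,\sqrt{dN_b}).$$
If $N<d$, a single block gives risk at least $cN=c\,r_{\rm sep}$.

If $N\ge d$, start by making each group with $n_i\ge d$ a block. Pack the other groups greedily into blocks with sizes in $[d,2d)$, and add the remainder, of size less than $d$, to any block. Then all $N_b\ge d$ and $r_{\rm sep}\le3\sum_b\sqrt{dN_b}$.

While $\sum_b\sqrt{N_b}>\sqrt{LN}$, merge two blocks. A merger divides this sum by at most $\sqrt2$. The procedure stops, since a single block has sum $\sqrt N$. The final partition has $L(\boldsymbol F_0)\le L$ and Bayes risk at least
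$$c\min(r_{\rm sep},\sqrt{dLN}). \tag{14}$$
Since $r(L)\le\sum_i\sqrt{n_i}+\min(r_{\rm sep},\sqrt{dLN})$, the bounds (13) and (14) prove the minimax lower bound.

*Separate estimators.* Choose the class of sample sizes that contributes most to $r_{\rm sep}$. Draw one uniform member of the family with its value of $t$ and $q=\lfloor d/2\rfloor$, and assign it to all $m$ groups. Then $L(\boldsymbol F_0)=1$. Each $\hat p_i$ in the class uses at most $t$ observations. Applying Lemma 12 to each of them and summing gives $c\,r_{\rm sep}/\log N$. ∎

### 7.8 Proof of Lemma 13

By convexity, it suffices to replace $F^*$ by the uniform law on a sphere of radius $s\le R$. Let $\Upsilon$ be a coordinate of a uniform unit vector. For $b\ge0$ and $v=b^2/(2d)$, the even moments of $\Upsilon$ give
$$\mathbb Ee^{b\Upsilon}=\sum_{k\ge0}\frac{v^k}{k!}\prod_{j=0}^{k-1}\Big(1+\frac{2j}d\Big)^{-1}\ge\sum_{k\ge0}\frac{v^k}{k!}e^{-k(k-1)/d}\ge e^{v-v^2/d}.$$
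The last step is Jensen's inequality for a Poisson variable with mean $v$.

Now $M_t/\gamma^t=e^{-ts^2/2}\,\mathbb Ee^{b\Upsilon}$ with $b=s|\sum_jx_j|$. Under $\gamma^t$, the corresponding $v$ has mean $ts^2/2$ and second moment $(ts^2/2)^2(1+2/d)$. Hence $\mathrm{KL}(\gamma^t;M_t)\le\mathbb Ev^2/d\le R^4t^2/d$. ∎

### 7.9 Proof of Theorem 4

Let $A=\{\rho^2\le cN\}$. Since $\mathbb E_0(M/p_0)\le1$, the positive part of $\log(p_0/M)$ has mean at most $\mathrm{KL}(p_0;M)+1$. Thus (7), with $\phi=0$ and $\mathcal S=\emptyset$, gives
$$\mathbb E_0\Pi(A\mid\boldsymbol X)\le\frac{\mathrm{KL}(p_0;M)+1}u+e^u\,\Pi(A). \tag{15}$$
This comparison of prior mass with marginal likelihood is the usual route to posterior lower bounds (Castillo, 2008).

*Case (i): prior mass of $A$.* For $|z|\ge R/2$ we have $d_H^2(p_z,\gamma)\ge c_1:=2(1-e^{-R^2/32})$. If $F$ gives mass at least $1-c_1/8$ to such a point, then $d_H^2(p_F,p_z)\le c_1/4$, and so $d_H^2(p_F,\gamma)\ge c_1/4$.

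The expected mass that $\tilde F$ gives to $\{|z|<R/2\}$ is $2^{-d}$. Outside an event of probability at most $2^{1-d}$, this mass is at most $1/2$. Given such an $\tilde F$, consider the first stick and first atom of each $F_i$. They show that the conditionally independent events $\{d_H^2(p_{F_i},\gamma)\ge c_1/4\}$ each have probability at least
$$q_0=\tfrac12\,\mathbb P\big(\mathrm{Beta}(1-\alpha,\theta+\alpha)\ge1-c_1/8\big)>0.$$
For $c\le q_0c_1/8$, Hoeffding's inequality gives $\Pi(A)\le2^{1-d}+e^{-q_0^2d/2}$. By (15), with $u$ a small multiple of $d$, it remains to prove that $\mathrm{KL}(p_0;M)=o(d)$.

*Case (i): marginal likelihood.* Put
$$K=\Big\lceil n\sqrt{\frac{d\log d}{\lambda+\log d}}\Big\rceil,\qquad\tau=\frac{\log K}K .$$
Then $K\to\infty$, and eventually $K\le d$. Let $E$ be the event that the first $K$ stick-breaking variables of the parent lie in $[\tau,2\tau]$.

The Beta function at $(x,y)$ is at most $1/x+1/y$. So the density of each of these variables on $[\tau,2\tau]$ is at least
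$$\tfrac12(1-\bar\alpha)e^{-\lambda}(1-2\tau)^{\bar\theta+K}\ge e^{-\lambda}K^{-C}.$$
Hence $-\log\Pi(E)\le K(\lambda+C\log K)$. On $E$, the weight left after $K$ sticks is at most $(1-\tau)^K\le1/K$. All parent weights are then at most $2\tau$, and $\sum_hW_h^2\le2\tau$.

Let $N_h$ be the number of observations allocated to the $h$th atom of the parent. Given the parent weights, two observations in different groups share an atom with probability $\sum_hW_h^2$. Thus
$$\mathbb E\Big[\sum_hN_h^2\ \Big|\ E\Big]\le dn^2+2\tau d^2n^2 .$$
The atoms are independent of the weights and of the allocation. Given the allocation, the data therefore have density $\prod_hM_{N_h}$. Using $M\ge\Pi(E)M(\cdot\mid E)$, convexity and Lemma 13, we obtain
$$\mathrm{KL}(p_0;M)\le K(\lambda+C\log K)+R^4(n^2+2\tau dn^2)\le Cn\sqrt{d(\lambda+\log d)\log d}+R^4n^2=o(d).$$

*Case (ii).* Let $c_2=d_H^2(p_{Re_1},p_{-Re_1})$ and take $c\le c_2/48$. Each half contains at least $d/3$ groups. On $A$, each half therefore contains a group within Hellinger distance $\sqrt{c_2}/4$ of its truth. For these two groups $i,j$,
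$$\mathrm{TV}(F_i,F_j)\ge\tfrac12d_H^2(p_{F_i},p_{F_j})\ge c_2/8 .$$
Under the prior, for large $d$,
$$\mathbb E\,\mathrm{TV}(F_i,F_j)\le\mathbb P(Z_{i1}\ne Z_{j1})\le\frac{\theta^*+\alpha^*}{\theta^*+1}\le e^{-\lambda}.$$
Markov's inequality and a union bound give $\Pi(A)\le Cd^2e^{-\lambda}$. By convexity and (1), $\mathrm{KL}(p_0;M)\le CN=o(\lambda)$. Now use (15) with $u=\lambda/2$. ∎

### 7.10 Proof of Lemma 14

Put $\mu=\bar F-H$. Its moment tensor of order $j$ has norm at most $2R^j$. For positive integers $D$ and $s$, splitting (9) at $j=s$ gives
$$\|\mu\|_{(6D)}^2\le(18D)^s\delta^2+4\sum_{j>s}\frac{(6DR^2)^j}{j!}\le(18D)^s\delta^2+4e^{6eR^2D-s}.$$
Take $s=\lceil6eR^2+11\rceil D$ and $D=\lfloor c\log(1/\delta)/\log\log(1/\delta)\rfloor$. If $c$, and then $\delta_0$, are small enough, we have $D\ge1$ and each of the two terms is at most $81^{-2D}/2$. Hence
$$81^D\|\mu\|_{(6D)}\le1. \tag{16}$$

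Let $\Phi(z)=(\sqrt{3^j/j!}\,z^{\otimes j})_{j\ge0}$. Then $\langle\Phi(z),\Phi(z')\rangle=e^{3\langle z,z'\rangle}$, and $\|\Phi\|\le b:=e^{3R^2/2}$ on $\Theta$. The smallest value $\eta$ of $\|F-G\|_{(3)}$ is the distance from $F(\Phi)$ to the convex hull of $\Phi(\operatorname{supp}H)$. We may assume $\eta>0$. By separation there is a unit vector $u$ such that $f=\langle u,\Phi\rangle$ satisfies
$$F(f)=f^*+\eta,\qquad f^*=\max_{\operatorname{supp}H}f .$$

Put $g=1+(f-f^*)/b$. Then $g\ge-1$ on $\Theta$, $|g|\le1$ on the support of $H$, and $F(g)=1+\eta/b$. The first coordinate of $\Phi$ is the constant one, so $g=\langle\tilde u,\Phi\rangle$ with $\|\tilde u\|\le3$. Consequently, for $j\ge1$,
$$|\mu(g^j)|=\big|\langle\tilde u^{\otimes j},\mu(\Phi^{\otimes j})\rangle\big|\le3^j\|\mu\|_{(3j)}.$$

Let $T_D$ be the Chebyshev polynomial of degree $D$. By its three-term recurrence, the absolute values of its coefficients sum to at most $3^D$. Together with $\mu(1)=0$ and (16), this gives $|\mu(T_D(g)^2)|\le1$. Since $H(T_D(g)^2)\le1$, we conclude that
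$$F\big(T_D(g)^2\big)\le\Lambda\bar F\big(T_D(g)^2\big)\le2\Lambda .$$

The function $\max(T_D^2,1)$ is convex on $[-1,\infty)$. Jensen's inequality yields $T_D(1+\eta/b)^2\le2\Lambda+1$. Write $1+\eta/b=\cosh y$ with $y\ge0$. Then $\cosh(Dy)\le\sqrt{2\Lambda+1}$, so $y\le2\log(2\Lambda)/D$. Finally, $\eta\le2b$ implies $\cosh y\le3$, and in this range $\eta/b=\cosh y-1\le y^2$. ∎

### 7.11 Proof of Theorem 6

*The posterior dictionary fits the pooled data.* Let $H=N^{-1}\sum_{i,j}\delta_{Z_{ij}}$ be the empirical law of the latent features of the training groups. Since $\epsilon<1$, (4) gives $N\ge d$ and $N\epsilon^4\ge d\log^2N$.

Apply Lemma 7(a) with $k=\lceil\epsilon^{-2}\rceil$ and move the atoms to a $1/N$-net of $\Theta$. This produces a total variation net of all mixtures, of radius $C_3\epsilon$ and log-cardinality at most $Cd\epsilon^{-2}\log N\le CN\epsilon^2$.

For $G$ in this net put $A_G=\{p_G>p_{\bar F}\}$. Let $\phi$ reject if, for some $G$, the fraction of training observations in $A_G$ exceeds $P_{\bar F}(A_G)+C_4\epsilon$. Under $P_0$ this fraction is an average of independent indicators, with mean $P_{\bar F}(A_G)$. Recall that $\Delta=C_0N\epsilon^2$. For large $C_4$, Hoeffding's inequality gives $P_0\phi\le e^{-\Delta}$.

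Given the latent features, the observations are again independent, and the fraction has mean $P_H(A_G)$. Suppose that $\mathrm{TV}(p_H,p_{\bar F})>2(C_3+C_4)\epsilon$, and let $G$ be the net point nearest to $H$. Then $P_H(A_G)-P_{\bar F}(A_G)>2C_4\epsilon$. So $\phi$ accepts with probability at most $e^{-2C_4^2N\epsilon^2}\le e^{-3\Delta}$.

By (7) and (8), the expected posterior mass of such states is at most $3e^{-\Delta}\le3/N$. Call all other states *good*. With $P_0$-probability at least $1-6/N$, the good states have posterior mass at least $1/2$. By Lemma 11, a good state satisfies $\|H-\bar F\|_{(1/3)}\le C\sqrt\epsilon$.

*Prediction from a good state.* By convexity and (1), the divergence in the theorem is always at most $Cn$. We may therefore assume $n\ge\log N$.

For a good state $\varsigma$, apply Lemma 14, then Lemma 11, and then Lemma 7(a) with $k=\lceil\sqrt{n/\log N}\rceil$. This gives a probability $G$ on at most $k$ dish values of $\varsigma$ such that
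$$\|\ell_F-\ell_G\|_4^2\le C\Big(\frac1k+\eta^2\Big),\qquad\eta=\Big(\frac{\log(2\Lambda)\log\log(1/\epsilon)}{\log(1/\epsilon)}\Big)^2 .$$
The extended model has at most $2N$ observations. Lemma 8(b) and (1) yield
$$\mathrm{KL}\big(p_F^n;M(\cdot\mid\varsigma)\big)\le Ck\log N+Cn\Big(\frac1k+\eta^2\Big)\le C\sqrt{n\log N}+Cn\eta^2 .$$

When the good states have posterior mass at least $1/2$, the density $M(\cdot\mid\boldsymbol X)$ is at least half of a mixture of these densities $M(\cdot\mid\varsigma)$. By convexity, the same bound then holds for it, with an additional $\log2$. The remaining event contributes at most $Cn/N\le C$ to the expectation. Dividing by $n$ completes the proof. ∎
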